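# MARS under One-Sided Curvature: A Tight Geometric-Mean Law for Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for MARS (Yuan et al., 2024) bounds the curvature of the sample losses by the same constant $L$ from above and from below. We show that the two sides play different roles. If the curvature lies in $[-\mu,L]$, then MARS finds an $\varepsilon$-stationary point with
$$O\big(\sqrt{L\mu}\,\Delta\sigma\varepsilon^{-3}+(L\Delta+\sigma^2)\varepsilon^{-2}\big)$$
stochastic gradients, where $\Delta$ is the initial gap and $\sigma^2$ the noise variance. The leading term improves on the best known one by the factor $\sqrt{L/\mu}$. The bound has no logarithm and holds for Adam-type preconditioners and every fixed correction scale $\gamma\in(0,1]$. We also prove a matching lower bound for all randomized algorithms, which determines the complexity for every sufficiently small $\varepsilon$ when $\mu>0$.

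## 1 Introduction

Recursive momentum (Cutkosky & Orabona, 2019) lowers the cost of finding a stationary point from order $\varepsilon^{-4}$ to order $\varepsilon^{-3}$. MARS (Yuan et al., 2024) combines it with a preconditioner and multiplies its gradient correction by a scale $\gamma$. The main theorem of that paper gives the rate $\widetilde O(T^{-1/3})$ when every sample loss is $L$-smooth. Without preconditioning, the logarithm can be removed (Jiang et al., 2026), and the best known complexity has leading term $L\Delta\sigma\varepsilon^{-3}$ (Fang et al., 2018; Fradin et al., 2025). This is optimal under mean-squared smoothness (Arjevani et al., 2023).

Training losses, however, are usually convex functions of a model's output. Their Hessian is a positive semidefinite Gauss–Newton term plus a term caused by the nonlinearity of the model, and only the second term can be negative. This suggests a question:

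<p align="center"><i>How does the cost of variance reduction depend on the negative curvature of the losses?</i></p>

We answer it with matching upper and lower bounds.

- **A sharper convergence theorem.** For curvature in $[-\mu,L]$, the constant $L$ in the leading term becomes $\sqrt{L\mu}$ (Theorem 1, Corollary 2). The setting of Yuan et al. is $\mu=L$. For $\mu=0$ the rate is $O(T^{-1/2})$. Theorem 3 adds decoupled weight decay.
- **Every fixed scale.** The earlier bound contains a term whose sign is controlled for $\gamma=1$ and for an oracle value depending on $\nabla F$. Theorem 1 covers every constant $\gamma\in(0,1]$.
- **Optimality.** For small $\varepsilon$, every randomized algorithm needs $\Omega(\sqrt{L\mu}\,\Delta\sigma\varepsilon^{-3})$ queries, even if it may revisit samples (Theorem 4).

| Result | Curvature condition | Leading term |
|---|---|---|
| Yuan et al. (2024) | samples in $[-L,L]$ | $\widetilde O(\varepsilon^{-3})$ |
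| Fang et al. (2018); Fradin et al. (2025) | mean-squared $L$-smoothness | $O(L\Delta\sigma\varepsilon^{-3})$ |
| Allen-Zhu (2018) | objective in $[-\mu,L]$ | $\widetilde O(\mu\Delta\sigma^2\varepsilon^{-4})$ |
| **This paper** | samples in $[-\mu,L]$ | $\Theta(\sqrt{L\mu}\,\Delta\sigma\varepsilon^{-3})$ |

For example, let $\mu\asymp\varepsilon$ with $L,\Delta,\sigma$ fixed. All the earlier bounds are then of order $\varepsilon^{-3}$, whereas the true complexity is $\Theta(\varepsilon^{-5/2})$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_M^2=v^\top Mv$, and $v_+$ is the coordinatewise positive part. $\mathbb E_t$ denotes expectation conditional on $\xi_1,\dots,\xi_t$.

## 2 Preliminaries

We minimize $F(x)=\mathbb E f(x,\xi)$ over $\mathbb R^d$ using independent samples with $\mathbb E\nabla f(x,\xi)=\nabla F(x)$. Let $F^*=\inf F$ and $F(x_1)-F^*\le\Delta$. A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.

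A differentiable function $\phi$ has *curvature in $[-\mu,L]$* if $\phi+\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\phi$ are convex. Throughout, $0\le\mu\le L$. The case $\mu=L$ is ordinary $L$-smoothness.

Put $\delta=\nabla\phi(x+r)-\nabla\phi(x)$. Co-coercivity of the convex, $(L+\mu)$-smooth function $\phi+\frac\mu2\|\cdot\|^2$ says that $\|\delta+\mu r\|^2\le(L+\mu)\langle\delta+\mu r,r\rangle$. Expanding gives
$$\|\delta\|^2\le(L-\mu)\langle\delta,r\rangle+L\mu\|r\|^2.\tag{1}$$

**Composite losses.** Let $h$ be convex, 1-Lipschitz and 1-smooth. Let $Y$ be a $C^2$ map whose Jacobian has norm at most $B_1$, with $\|\sum_jp_j\nabla^2Y_j\|\le B_2$ whenever $\|p\|\le1$. Then
$$h\circ Y\text{ has curvature in }[-B_2,\;B_1^2+B_2].\tag{2}$$
To see this, restrict to a unit-speed line. The derivative $\langle\nabla h(Y),Y'\rangle$ is Lipschitz, and its own derivative is almost everywhere $\langle(\nabla h(Y))',Y'\rangle+\langle\nabla h(Y),Y''\rangle$. The two terms lie in $[0,B_1^2]$ and $[-B_2,B_2]$. Thus $\mu\ll L$ for models that are close to linear.

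## 3 Method

### 3.1 Framework

We keep the MARS recursion and change its schedule. Below, $a_t=1-\beta_{1,t+1}$, where $\beta_{1,t}$ is the momentum parameter.

> **Algorithm 1 (MARS).** Input: $x_1,\gamma,\{\eta_t\},\{a_t\}$. Set $m_1=\nabla f(x_1,\xi_1)$. For $t=1,2,\dots$:
> 1. Form a symmetric preconditioner $H_t$ from $\xi_1,\dots,\xi_t$.
> 2. $x_{t+1}=x_t-\eta_tH_t^{-1}m_t$.
> 3. $c_{t+1}=\nabla f(x_{t+1},\xi_{t+1})+\gamma\frac{1-a_t}{a_t}\big(\nabla f(x_{t+1},\xi_{t+1})-\nabla f(x_t,\xi_{t+1})\big)$.
> 4. $m_{t+1}=(1-a_t)m_t+a_tc_{t+1}$.

**Remark.** The pseudocode of Yuan et al. clips $c_t$, but their proof analyzes the unclipped momentum, as Wang et al. (2026) point out. We analyze that same recursion. Clipping may still be used to form $H_t$.

**Schedule design.** A positive deterministic schedule is *admissible* if, for every $t$,
$$L\eta_t\le\frac1{100},\qquad 100\gamma^2L\mu\,\eta_t^2\le a_t\le\frac\gamma{100},\qquad \max\Big\{\frac{\eta_{t+1}}{\eta_t},\frac{a_t}{a_{t+1}}\Big\}\le1+\frac{a_t}{100}.\tag{3}$$
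The earlier analysis requires $a_t\ge32L^2\eta_t^2$ when $H_t\succeq I$. For the same momentum, (3) allows steps that are larger by a factor of order $\sqrt{L/\mu}$.

**Why larger steps are possible.** The variance of the correction is controlled by (1) with $r=-\eta_tH_t^{-1}m_t$. The correction is also added to $m_t$, so $\langle\delta,r\rangle$ is proportional, up to small errors, to the decrease of $\|m_t\|_{H_t^{-1}}^2$. This term telescopes, and only $L\mu\|r\|^2$ accumulates.

### 3.2 Instantiations

The telescoping needs $H_{t+1}\succeq\sqrt{\beta_{1,t+1}}\,H_t$. Constant and increasing preconditioners satisfy this. So do the following two, under the usual ordering $\beta_{2,t}\ge\beta_{1,t}$.

**Adam preconditioner.** Take $H_t=\operatorname{diag}(\sqrt{v_t})+\rho I$, where $v_t$ is a moving average of squares with parameter $\beta_{2,t}$. The condition follows from $v_{t+1}\ge\beta_{2,t+1}v_t$.

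**Shampoo preconditioner.** Take $H_t=A_t^{1/4}\otimes B_t^{1/4}+\rho I$, where $A_t,B_t$ are moving averages of positive semidefinite matrices with parameter $\beta_{2,t}$. The condition follows from operator monotonicity of the fourth root.

## 4 Conclusion

The leading cost of variance reduction is governed by the geometric mean of the two curvature bounds, and MARS attains it. For fixed $\mu>0$ the exponent of $\varepsilon$ remains $3$, which Theorem 4 shows to be unavoidable.

Our improvement does not cover memoryless preconditioners such as the sign map, or clipping of the first moment. For $\varepsilon>\sigma\sqrt{\mu/L}$, we do not claim that the term $L\Delta\varepsilon^{-2}$ is optimal. Numerical constants have not been optimized.

---

# Appendix

## A Related Work

**Variance reduction and MARS.** SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) established the $\varepsilon^{-3}$ rate. Fradin et al. (2025) also give bounds in which $L$ is replaced by the smoothness of the noise. That constant can be of order $L$ even when $\mu=0$. Liu et al. (2025) extend the MARS rate to a matrix optimizer. We also recall an analysis of fixed $\gamma$ under a "$\gamma$-similarity" condition by Shulgin and coauthors, so we claim no priority for fixed $\gamma$ alone.

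**One-sided curvature.** Allen-Zhu (2018) obtains the bound in our table, assuming a curvature bound only for $F$. For convex $F$, Foster et al. (2019) obtain the noise term $\sigma^2\varepsilon^{-2}$ up to logarithms. For finite sums, $\sqrt{L\mu}$ appears in Lan & Yang (2019).

The closest work is Condat & Richtárik (2025), who show that the finite-sum method PAGE improves as the components become closer to convex. Telescoping the squared norm of a recursive estimator by co-coercivity goes back to SARAH (Nguyen et al., 2017). We use that idea without full gradients and with a changing preconditioner. Our term $\|m_t-\gamma\nabla F(x_t)\|^2$ is a discrete form of the energy for Hessian-driven damping (Alvarez et al., 2002).

**Lower bounds.** We borrow the chain structure and soft projection from Carmon et al. (2020), and the smoothed progress indicator from Arjevani et al. (2023). The finite-sum lower bound of Zhou & Gu (2019) for componentwise curvature never exceeds order $L\Delta\varepsilon^{-2}$. Weakly biased sign vectors are a standard statistical device, and we recall their use for individually smooth finite sums under the name "dense weak hiding". The contribution of Theorem 4 is its dependence on $\mu$, obtained by placing the noisy direction inside a convex loss.

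## B Theoretical Analysis

### B.1 Convergence of MARS

**Assumption 1 (Bounded variance).** $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Curvature).** For all $x,r$, the vector $\delta=\nabla f(x+r,\xi)-\nabla f(x,\xi)$ satisfies
$$\mathbb E\|\delta\|^2\le(L-\mu)\langle\mathbb E\delta,r\rangle+L\mu\|r\|^2.$$

**Assumption 3 (Lower bound on $H_t$).** $H_t\succeq I$.

**Assumption 4 (Slow decay of $H_t$).** $H_{t+1}\succeq\sqrt{1-a_t}\,H_t$.

By (1), Assumption 2 holds if every sample has curvature in $[-\mu,L]$. It also implies that $F$ is $L$-smooth, because $s=(\mathbb E\|\delta\|^2)^{1/2}/\|r\|$ satisfies $(s-L)(s+\mu)\le0$. Assumption 3 is a normalization: if $H_t\succeq\rho I$, divide $H_t$ and $\eta_t$ by $\rho$.

Let $M_t=I$ if $\gamma=1$, and $M_t=H_t^{-1}$ otherwise. Define
$$U_t=\gamma\|\nabla F(x_t)\|_{H_t^{-1}}^2+\|m_t-\gamma\nabla F(x_t)\|_{M_t}^2 .$$
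For $\gamma=1$, this controls both quantities bounded by Yuan et al.:
$$\|m_t-\nabla F(x_t)\|^2\le U_t,\qquad \eta_t^{-2}\|x_{t+1}-x_t\|^2\le2U_t.$$
If $H_t\preceq\kappa I$, then $\|\nabla F(x_t)\|^2\le\kappa U_t/\gamma$ for every $\gamma$.

**Theorem 1.** *Under Assumptions 1–4, for every $\gamma\in(0,1]$, every admissible schedule and every $T\ge1$,*
$$\sum_{t=1}^T\eta_t\,\mathbb EU_t\le20\Delta+\frac{20\eta_1}{a_1}(2L\Delta+\sigma^2)+60\sigma^2\sum_{t=1}^T\eta_ta_t.\tag{4}$$
*If $\gamma=1$ and $\mu=L$, Assumption 4 is not needed.*

The schedule $\eta_t=(s+t)^{-1/3}$, $a_t=c\eta_t^2$ of Yuan et al. is admissible for any positive $c\ge100\gamma^2L\mu$ and large $s$, so (4) recovers their rate. A linear warm-up gives the sharp bound.

**Corollary 2.** *In the setting of Theorem 1, let $n_1=100/\gamma$, $n_1\le n\le T/200$ and $\eta^{-1}\ge100L+10\gamma\sqrt{L\mu n}$. Set*
$$n_t=\min\{n,\;n_1+(t-1)/100\},\qquad a_t=1/n_t,\qquad\eta_t=\eta n_t/n.$$
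*If $\hat t$ is uniform on the integers in $(T/2,T]$, then*
$$\mathbb EU_{\hat t}\le\frac{40\Delta}{\eta T}+\frac{40n_1(2L\Delta+\sigma^2)}T+\frac{120\sigma^2}n.\tag{5}$$
*For every $T\ge200n_1$, a suitable choice of $n,\eta$ gives, with a universal constant $C$,*
$$\mathbb EU_{\hat t}\le C\left[\Big(\frac{\gamma\sqrt{L\mu}\,\Delta\sigma}T\Big)^{2/3}+\frac{L\Delta+\sigma^2}{\gamma T}\right].\tag{6}$$

For fixed $\gamma$ and $\kappa$, this is the complexity stated in the abstract. The next theorem treats decoupled weight decay, under the bounded-iterate hypothesis that Yuan et al. also use.

**Theorem 3.** *Let $\gamma=1$ and $\lambda\ge0$, and replace step 2 by $x_{t+1}=x_t-\eta_t(H_t^{-1}m_t+\lambda x_t)$. Suppose that Assumptions 1, 3 and 4 hold, that $H_t\preceq\kappa I$ and $\|x_t\|\le D$, and that $\|H_{t+1}-H_t\|\le s_t$ for deterministic $s_t$. Suppose every sample has curvature in $[-\mu,L-\lambda\kappa]$, and put $\Delta'=\Delta+\lambda\kappa D^2/2$. For every admissible schedule,*
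$$\sum_{t=1}^T\eta_t\,\mathbb E\Big[\|\nabla F(x_t)+\lambda H_tx_t\|_{H_t^{-1}}^2+\|m_t-\nabla F(x_t)\|^2\Big]$$
*is at most the right side of (4), with $\Delta'$ in place of $\Delta$, plus*
$$20\sum_{t=1}^T\Big(\frac{\lambda D^2s_t}2+\frac{210L\lambda^2D^2\eta_t^2s_t^2}{a_t^2}\Big).$$

Their parameter choices give $s_t=O(1/t)$ and $\eta_t^2/a_t^2=O(t^{2/3})$. The added term is then $O(\log T)$, as in their theorem.

### B.2 Lower Bound

An algorithm adaptively queries pairs $(x,i)$ and receives $f(x,\xi_i)$ and $\nabla f(x,\xi_i)$. It may be randomized and may reuse indices.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $0\le\mu\le L$ and $0<\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. There is a dimension in which every algorithm making*
$$T\le c\left(\frac{\sigma^2}{\varepsilon^2}+\min\Big\{\frac{\sqrt{L\mu}\,\Delta\sigma}{\varepsilon^3},\ \frac{\mu\Delta\sigma^2}{\varepsilon^4}\Big\}\right)$$
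*queries has $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$ on some problem satisfying Assumption 1 and $F(0)-F^*\le\Delta$, all of whose samples have curvature in $[-\mu,L]$.*

Combine this with Corollary 2 for $\gamma=1$ and $H_t=I$. For $\varepsilon\le c\min\{\sigma\sqrt{\mu/L},\sqrt{L\Delta}\}$, the minimax complexity is
$$\Theta\Big(\frac{\sqrt{L\mu}\,\Delta\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\Big).$$

## C Proof of Theorems

We first state the auxiliary lemmas, which are proved in Appendix D.

**For the upper bounds.** Put $q_t=m_t-\gamma\nabla F(x_t)$ and $\vartheta_t=2\gamma(L-\mu)\eta_t$. Define
$$Z_t=\|q_t\|_{M_t}^2+\vartheta_t\|m_t\|_{H_t^{-1}}^2,\qquad Z_t'=\|q_{t+1}\|_{M_t}^2+\vartheta_t\|m_{t+1}\|_{H_t^{-1}}^2.$$

**Lemma 5.** *Under Assumptions 1–3 and (3), we have $Z_t\le1.04\,U_t$ and*
$$F(x_{t+1})+(1+0.55a_t)\frac{\eta_t}{2a_t}\mathbb E_tZ_t'\le F(x_t)+\frac{\eta_t}{2a_t}Z_t-\frac{\eta_t}{20}U_t+3\eta_ta_t\sigma^2.$$

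**For the lower bound.** Let $\theta=1/16$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\theta,\infty)$. For $\tau\in\mathbb R^N$, with the convention $\tau_0=1$, define the gates
$$y_j(\tau)=2\chi(\tau_{j-1}-3\theta)\Big(1-\sum_{i=j}^N\chi(\tau_i-2\theta)^2\Big)_+^3-1,\qquad j=1,\dots,N.$$

**Lemma 6.** *Let $j^*=1+\max\{i\ge0:\tau_i>3\theta\}$. For $j\ne j^*$, we have $y_j(\tau)=-1$, $\nabla y_j(\tau)=0$ and $\nabla^2y_j(\tau)=0$. Moreover, $\|\nabla y_j\|,\|\nabla^2y_j\|\le C_0$ for a universal constant $C_0$.*

Define universal constants by
$$A_0=\frac{C_0+1}{3\theta^2},\qquad R=3A_0+C_0+2,\qquad A=A_0R.$$
The construction has parameters $k\ge1$ and $0<b\le\theta/8$, with $\omega:=kb\le1/(2R)$.

Write $x=(z_1,\dots,z_N)$ with blocks $z_j\in\mathbb R^K$. The hidden directions are $u_j\in\{\pm K^{-1/2}\}^K$. A sample is $\xi=(v_1,\dots,v_N)$, where all coordinates are independent, take the values $\pm K^{-1/2}$, and satisfy $\mathbb Ev_j=bu_j$. Set
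$$\pi_k(z)=\frac z{\sqrt{1+\|z\|^2/k^2}},\qquad\tau_j=\langle u_j,\pi_1(z_j)\rangle,\qquad w_j=k\langle v_j,\pi_k(z_j)\rangle.$$

Let
$$h(y)=\max\{\langle p,y\rangle-\tfrac12\|p\|^2:\ p\ge0,\ \|p\|\le1\}.$$
This function is convex, 1-Lipschitz and 1-smooth. It depends only on $y_+$, and $\nabla h(y)=y_+/\max\{1,\|y_+\|\}$. With $y=y(\tau)$, the hard loss is
$$\tilde f(x,\xi)=\frac{h(y-w)-h(y)}\omega-A\sum_{j=1}^N(\tau_j-\theta)_+^3+\frac12\|x\|^2,\qquad\tilde F=\mathbb E\tilde f.\tag{7}$$

The variable $w$ moves up to $k$ times faster than $\tau$, but it enters only through the convex function $h$. It therefore raises the upper curvature by a factor $k^2$ without changing the order of the lower curvature.

**Lemma 7.** *For a universal $C_1$, every $\tilde f(\cdot,\xi)$ has curvature in $[-C_1/\omega,\ C_1k^2/\omega]$, and $\|\nabla\tilde f-\nabla\tilde F\|\le C_1/b$.*

**Lemma 8.** *If $K$ is large enough in terms of $N,k,b$, then for every $u$ we have $\tilde F(0)-\inf\tilde F\le2AN$. Moreover, $\|\nabla\tilde F(x)\|\ge c_1:=1/(32R^3)$ whenever $\tau_N<\theta$.*

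**Lemma 9.** *Let $n_0=\lfloor\theta^2/(64b^2)\rfloor$, and let $K$ be large enough in terms of $N,k,b$. For every algorithm making fewer than $Nn_0$ queries, there is a $u$ for which the output satisfies $\tau_N<\theta$ with probability at least $1/2$.*

### C.1 Proof of Theorem 1

Use the Lyapunov function
$$\Phi_t=F(x_t)-F^*+\frac{\eta_t}{2a_t}Z_t\ge0.$$
Assumption 4 gives $H_{t+1}^{-1}\preceq(1-a_t)^{-1/2}H_t^{-1}$. Together with (3) and $a_t\le0.01$, this yields, on every sample path,
$$\frac{\eta_{t+1}}{2a_{t+1}}Z_{t+1}\le\frac{(1+a_t/100)^3}{\sqrt{1-a_t}}\,\frac{\eta_t}{2a_t}Z_t'\le(1+0.54a_t)\frac{\eta_t}{2a_t}Z_t'.\tag{8}$$
If $\gamma=1$ and $\mu=L$, then $Z_{t+1}=Z_t'=\|q_{t+1}\|^2$, so (8) holds without Assumption 4.

Lemma 5 now gives
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\eta_t}{20}U_t+3\eta_ta_t\sigma^2.$$
Since $\gamma+(1-\gamma)^2\le1$, we have $\mathbb EU_1\le\|\nabla F(x_1)\|^2+\sigma^2\le2L\Delta+\sigma^2$. Hence $\mathbb E\Phi_1\le\Delta+(\eta_1/a_1)(2L\Delta+\sigma^2)$. Taking expectations and summing proves (4). ∎

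### C.2 Proof of Corollary 2

The schedule is admissible, because $n_1\le n_t\le n$, $\eta_t\le\eta$ and $n_{t+1}/n_t\le1+a_t/100$. It satisfies $\eta_ta_t=\eta/n$ and $\eta_1/a_1\le\eta n_1$. Also $\eta_t=\eta$ for $t>T/2$. Substituting in (4) gives (5).

For (6), take $\eta^{-1}=100L+10\gamma\sqrt{L\mu n}$. Up to a universal factor, (5) is then at most
$$\frac{\gamma\Delta\sqrt{L\mu n}}T+\frac{\sigma^2}n+\frac{L\Delta+\sigma^2}{\gamma T}.$$
Let $n_*=(\sigma^2T/(\gamma\Delta\sqrt{L\mu}))^{2/3}$, with $n_*=\infty$ if $\mu=0$. Choose $n$ as the point of $[n_1,T/200]$ nearest to $n_*$.

At $n=n_*$, each of the first two terms equals the first term of (6). If $n=n_1>n_*$, the second term is smaller than that, and the first is at most $10L\Delta/T$. If $n=T/200<n_*$, the first term is no larger than that, and the second is $200\sigma^2/T$. ∎

### C.3 Proof of Theorem 3

Set $f_t(x,\xi)=f(x,\xi)+\frac\lambda2x^\top H_tx$, and define $F_t$ likewise. Put $\tilde m_t=m_t+\lambda H_tx_t$. Conditional on the past, $f_t$ has curvature in $[-\mu,L]$ and the same noise as $f$.

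Step $t$ is exactly a step of Algorithm 1 on $f_t$ from the state $(x_t,\tilde m_t)$. It produces the momentum $m'=m_{t+1}+\lambda H_tx_{t+1}$. Lemma 5 concerns a single step, so it applies.

Now replace $H_t$ by $H_{t+1}$ in the regularizer. The objective at $x_{t+1}$ increases by at most $\lambda D^2s_t/2$, and $q_{t+1}=m_{t+1}-\nabla F(x_{t+1})$ is unchanged. Young's inequality gives
$$\|\tilde m_{t+1}\|_{H_t^{-1}}^2\le\Big(1+\frac{a_t}{200}\Big)\|m'\|_{H_t^{-1}}^2+\frac{201}{a_t}\lambda^2D^2s_t^2.$$
Since $(1+0.54a_t)(1+a_t/200)\le1+0.55a_t$, inequality (8) holds with $0.55$ in place of $0.54$ and the additional term $210L\lambda^2D^2\eta_t^2s_t^2/a_t^2$.

Finally, $F_t\ge F^*$, $F_1(x_1)-F^*\le\Delta'$ and $\|\nabla F_1(x_1)\|^2\le2L\Delta'$. Summing as in Theorem 1 proves the claim. ∎

### C.4 Proof of Theorem 4

Suppose first that $\mu>0$, and set
$$\varepsilon'=\frac{4\varepsilon}{c_1},\quad b=\frac{C_1\varepsilon'}\sigma,\quad k=\min\Big\{\sqrt{\frac L\mu},\frac1{2Rb}\Big\},\quad\ell=\frac\sigma{k\mu},\quad N=\Big\lfloor\frac\Delta{2A\varepsilon'\ell}\Big\rfloor.$$
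For small $c$ we have $b\le\theta/8$ and $k\ge1$.

If $N\ge1$, take $f(x,\xi)=\varepsilon'\ell\,\tilde f(x/\ell,\xi)$. Because $C_1\varepsilon'/(\ell\omega)=\mu$, Lemma 7 gives curvature in $[-\mu,k^2\mu]\subseteq[-\mu,L]$ and noise of norm at most $\sigma$. Lemma 8 bounds the gap by $\Delta$. By Lemmas 8 and 9, fewer than $Nn_0$ queries leave $\mathbb E\|\nabla F(\hat x)\|\ge2\varepsilon$ for some $u$. Up to universal factors,
$$Nn_0\gtrsim\Big(1+\frac{k\mu\Delta}{\varepsilon\sigma}\Big)\frac{\sigma^2}{\varepsilon^2},\qquad k\mu\asymp\min\Big\{\sqrt{L\mu},\frac{\mu\sigma}\varepsilon\Big\},$$
which is the stated bound.

If $N=0$ or $\mu=0$, the claimed bound is of order $\sigma^2/\varepsilon^2$. Use $f(x,\xi)=\frac L2x^2+\xi x$ on $\mathbb R$, with $\xi\sim\mathcal N(\pm4\varepsilon,\sigma^2)$. Both problems have gap $8\varepsilon^2/L\le\Delta$. For $T\le\sigma^2/(64\varepsilon^2)$, Pinsker's inequality bounds the total variation distance between the two output laws by $1/2$. At every point the two gradient magnitudes sum to at least $8\varepsilon$. Their expectations therefore sum to at least $4\varepsilon$, and one is at least $2\varepsilon$. ∎

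## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 5

Drop the index $t$. Write $P=H^{-1}$, $g=\nabla F(x_t)$ and $r=x_{t+1}-x_t=-\eta Pm$. We will use $P\preceq M\preceq I$ and $(1-\gamma)M=(1-\gamma)P$. With $\xi=\xi_{t+1}$, define
$$\delta=\nabla f(x_{t+1},\xi)-\nabla f(x_t,\xi),\qquad\zeta=(1-\gamma)\nabla f(x_{t+1},\xi)+\gamma\nabla f(x_t,\xi)-m.$$
Denote conditional means by bars. The algorithm gives
$$m_{t+1}=m+\gamma\delta+a\zeta,\qquad q_{t+1}=q+\gamma(\delta-\bar\delta)+a\zeta,\qquad\bar\zeta=(1-\gamma)(g+\bar\delta)-q.$$
By convexity, $\mathbb E_t\|\zeta-\bar\zeta\|^2\le\sigma^2$.

*Preliminary bounds.* Since $U=\gamma\|g\|_P^2+\|q\|_M^2$, Cauchy–Schwarz and (3) give
$$\|m\|_P^2\le2U,\qquad\|r\|^2\le2\eta^2U,\qquad\|\bar\delta\|\le0.01\sqrt{2U},\qquad|q^\top Pg|\le\frac U{2\sqrt\gamma}.$$
They also give $(1-\gamma)\|g\|_P+\|q\|_M\le\sqrt{U/\gamma}$, and hence $\|\bar\zeta\|_M^2\le2U/\gamma$. Because $\vartheta\le\gamma/50$, we obtain $Z\le1.04U$.

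*The cancellation.* Put $V=2\gamma^2\mathbb E_t\|\delta\|^2+2a^2(2U/\gamma+\sigma^2)$. Expanding the two recursions and using $Pm=-r/\eta$,
$$\begin{aligned}
\mathbb E_t\|q_{t+1}\|_M^2&\le\|q\|_M^2+2a\,q^\top M\bar\zeta+V,\\
\mathbb E_t\|m_{t+1}\|_P^2&\le\|m\|_P^2-\frac{2\gamma}\eta\langle\bar\delta,r\rangle+2a\,m^\top P\bar\zeta+V.
\end{aligned}$$
Add $\vartheta$ times the second line to the first, and use $1+\vartheta\le2$:
$$\begin{aligned}
\mathbb E_tZ'-Z\le{}&2a\,q^\top M\bar\zeta+2a\vartheta\,m^\top P\bar\zeta+\frac{8a^2U}\gamma\\
&+4\gamma^2\big[\mathbb E_t\|\delta\|^2-(L-\mu)\langle\bar\delta,r\rangle\big]+4a^2\sigma^2.
\end{aligned}$$
By Assumption 2, the bracket is at most $L\mu\|r\|^2\le2L\mu\eta^2U$. By (3) and the preliminary bounds, each of the second, third and fourth terms is at most $2a\cdot0.04U$. Also,
$$q^\top M\bar\zeta\le(1-\gamma)q^\top Pg-\|q\|_M^2+0.02U.$$
Therefore
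$$\mathbb E_tZ'\le Z+2a\big[(1-\gamma)q^\top Pg-\|q\|_M^2+0.14U\big]+4a^2\sigma^2.\tag{9}$$
In particular, $\mathbb E_tZ'\le1.06U+4a^2\sigma^2$.

*Descent.* Smoothness gives
$$F(x_{t+1})-F(x_t)\le\eta\big[-\gamma\|g\|_P^2-q^\top Pg+0.01U\big].$$
Combine this with (9), using $\gamma|q^\top Pg|\le U/2$:
$$F(x_{t+1})-F(x_t)+\frac\eta{2a}(\mathbb E_tZ'-Z)\le\eta(-0.35U+2a\sigma^2).$$
Finally, add $0.275\,\eta\,\mathbb E_tZ'\le\eta(0.3U+a\sigma^2)$. ∎

### D.2 Proof of Lemma 6

Write $S_j=\sum_{i\ge j}\chi(\tau_i-2\theta)^2$. If $j>j^*$, then $\tau_{j-1}\le3\theta$, so the factor $\chi(\tau_{j-1}-3\theta)$ vanishes with its derivatives. If $j<j^*$, then $S_j\ge1$, so $(1-S_j)_+^3$ vanishes with its first two derivatives.

For the derivative bounds, only the region $S_j\le1$ matters. There $\|\nabla S_j\|\le2\|\chi'\|_\infty\sqrt{S_j}\le2\|\chi'\|_\infty$, and $\nabla^2S_j$ is diagonal with bounded entries. The product and chain rules give a constant independent of $N$. ∎

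### D.3 Proof of Lemma 7

The Jacobian of $\pi_k$ is
$$J_k(z)=\Big(1+\frac{\|z\|^2}{k^2}\Big)^{-1/2}\Big(I-\frac{zz^\top}{k^2+\|z\|^2}\Big),\qquad(1+\|z\|^2)^{-3/2}I\preceq J_k(z)\preceq I.\tag{10}$$
For a unit vector $v$ and $\varrho=\sqrt{1+\|z\|^2}$,
$$\nabla^2\langle v,\pi_1(z)\rangle=-\frac{vz^\top+zv^\top+\langle v,z\rangle I}{\varrho^3}+\frac{3\langle v,z\rangle zz^\top}{\varrho^5}.$$
This has norm at most $6$. By scaling, $\|\nabla^2\langle v,\pi_k\rangle\|\le6/k$.

The blocks are disjoint. As maps of $x$, the vectors $\tau$, $w$ and $y$ therefore satisfy the hypotheses of (2) with $(B_1,B_2)$ equal to $(1,6)$, $(k,6)$ and $(C_0,7C_0)$, respectively. The last pair uses Lemma 6.

By (2), $h(y-w)$ has curvature in $[-(7C_0+6),\ (C_0+k)^2+7C_0+6]$. The curvatures of $h(y)$ and of the last two terms of (7) are bounded by universal constants. Since $\omega\le1$, the first claim follows.

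The only random term of (7) has gradient norm at most $(C_0+k)/\omega\le(C_0+1)/b$. This gives the second claim. ∎

### D.4 Proof of Lemma 8

Let $\bar w=\mathbb Ew$. Then $|\bar w_j|\le\omega\|z_j\|$. Since $\|\pi_k\|\le k$, we also have $\mathbb E\|w-\bar w\|^2\le Nk^4/K$.

*The gap.* We have $\tilde F(0)=0$. For large $K$, the Lipschitz property of $h$ gives
$$\tilde F(x)\ge-\|x\|-\tfrac12-AN+\tfrac12\|x\|^2\ge-2AN.$$

*The gradient for large $K$.* Put $p=\nabla h(y-\bar w)$. Replacing $\nabla h(y-w)$ by $p$ in $\nabla\tilde f$ changes its expectation by at most $(C_0+k)k^2\sqrt{N/K}/\omega$. This is at most $c_1$ for large $K$, uniformly in $x$ and $u$. The resulting expected vector $G$ has blocks
$$G_j=z_j-p_jJ_k(z_j)u_j+\big(\Lambda_j-3A(\tau_j-\theta)_+^2\big)\frac{e_j}{\varrho_j},$$
where
$$\varrho_j=\sqrt{1+\|z_j\|^2},\qquad e_j=u_j-\tau_j\pi_1(z_j),\qquad\Lambda_j=\frac1\omega\Big\langle p-\nabla h(y),\frac{\partial y}{\partial\tau_j}\Big\rangle.$$
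It suffices to prove $\|G\|\ge1/(16R^3)$.

Let $Q=\max_j\|z_j\|$. We claim that $|\Lambda_j|\le C_0Q$. By Lemma 6, only coordinate $j^*$ contributes, so it is enough to show $|p_{j^*}-\partial_{j^*}h(y)|\le\omega Q$. If $\omega Q\ge1$, this holds because both numbers lie in $[0,1]$. Otherwise, all other coordinates of $y-\bar w$ and of $y$ are negative. The two numbers are then the projections of $y_{j^*}-\bar w_{j^*}$ and $y_{j^*}$ onto $[0,1]$, and the claim follows.

Direct calculation gives
$$\langle z_j,e_j\rangle=\frac{\tau_j}{\varrho_j},\qquad 1-\tau_j^2=\langle u_j,e_j\rangle\le\|e_j\|\le1.$$
For $\tau_j^2\le1/2$, (10) also gives $\langle J_k(z_j)u_j,e_j\rangle\ge(1-2\tau_j^2)/\varrho_j$.

**Case 1: $Q\ge R$.** For a block attaining $Q$,
$$\|G_j\|\ge Q-1-\frac{C_0Q+3A}Q\ge R-1-C_0-3A_0=1.$$

In the remaining cases $Q<R$, so every $\varrho_j\le2R$.

**Case 2: some $\tau_j\in[2\theta,4\theta]$.** Then $3A(\tau_j-\theta)^2-\Lambda_j\ge R$ and $\|e_j\|^2\ge1/2$. Hence
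$$\varrho_j\langle G_j,e_j\rangle\le\tfrac14-\tfrac R2\le-\tfrac14,$$
and $\|G_j\|\ge1/(8R)$.

**Case 3: no $\tau_j$ lies in $[2\theta,4\theta]$.** The gates are locally constant, so every $\Lambda_j=0$. Take $j=j^*$, which is at most $N$ because $\tau_N<\theta$. Then $y_j=1$ and $\tau_j<2\theta$. Since $\omega Q\le1/2$, we have $p_j\ge1/2$.

If $\tau_j\le0$, then (10) gives
$$\langle G_j,u_j\rangle\le-\tfrac12\varrho_j^{-3}\le-\frac1{16R^3}.$$
If $0<\tau_j<1/8$, then
$$\varrho_j\langle G_j,e_j\rangle\le\tfrac18-\tfrac12\cdot\tfrac{31}{32}\le-\tfrac14.$$
Each case gives $\|G\|\ge1/(16R^3)$. ∎

### D.5 Proof of Lemma 9

Draw the $u_j$ independently and uniformly. Count the output as one more query, and divide the queries into at most $N$ rounds of length $n_0$.

*A truncated oracle.* Define $\tilde f^{(l)}$ by replacing $\tau_j$ with $0$ for $j\ge l$, and $w_j$ with $0$ for $j>l$, in (7). Consider the simulated run in which round $l$ is answered using $\tilde f^{(l)}$. Call a query in round $l$ *good* if its true values satisfy
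$$\tau_j<\theta\quad(j\ge l),\qquad|w_j|<1\quad(j>l).$$

Near a good query, $\tilde f=\tilde f^{(l)}$. Indeed, setting these $\tau_j$ to zero changes neither the gates nor the cubic terms. For $j>l$ we have $y_j=-1$ and $y_j-w_j<0$, and $h$ depends only on positive parts. By induction, if all simulated queries are good, the real and simulated runs coincide and the output has $\tau_N<\theta$. It remains to bound the probability of a bad simulated query.

*Blocks $j>l$.* A simulated query in round $l$, including its sample index, is independent of all variables in block $j$. Both $u_j$ and the queried $v_j$ are marginally uniform. Thus $\mathbb E\tau_j^2\le1/K$ and $\mathbb Ew_j^2\le k^4/K$.

*Block $l$.* Earlier rounds do not use this block, and round $l$ reads at most $n_0$ copies of $v_l$. List them in order of first use, and pad the list to length $n_0$ with unread copies. Given $u_l$, the algorithm's seed and all variables in the earlier blocks, this list is i.i.d., because each entry is selected before it is read.

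Let $\mathcal G$ be generated by the list, the seed and the earlier blocks. Every query of round $l$ is $\mathcal G$-measurable. Given $\mathcal G$, the coordinates of $u_l$ are independent, with means
$$\hat u_i=K^{-1/2}\tanh(X_i\operatorname{artanh}b),$$
where $X_i$ is the sum of the $n_0$ listed signs in coordinate $i$. Since $\operatorname{artanh}b\le2b$ and $\mathbb EX_i^2\le n_0+n_0^2b^2\le2n_0$,
$$\mathbb E\|\hat u\|^2\le8n_0b^2\le\theta^2/8.$$

The variable $\|\hat u\|^2$ is an average of $K$ independent variables in $[0,1]$. Hence $\Pr(\|\hat u\|>\theta/2)=O(1/K)$. Moreover,
$$\tau_l\le\|\hat u\|+\langle u_l-\hat u,\pi_1(z_l)\rangle,$$
and the last term has conditional mean zero and variance at most $1/K$. Thus $\Pr(\tau_l\ge\theta)=O(1/K)$.

By Chebyshev's inequality and a union bound, some query is bad with probability $O(N^2n_0k^4/K)$, uniformly over algorithms. This is at most $1/2$ for large $K$. Averaging over $u$ gives a fixed $u$ with the stated property. ∎
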